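\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\cross}{cr}
\DeclareMathOperator{\ocr}{ocr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\md}{mod}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\T}{^{\sf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\title{Asymptotically sharp bounds on crossing numbers\\ from one semidefinite constraint}
\author{Claude}
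\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
In this paper, we determine which graphs satisfy the asymptotic form of Zarankiewicz's formula. A graph with $e$ edges has crossing number at most $e^2/16$. By the recent proofs of the Zarankiewicz and Harary--Hill conjectures, $K_{m,n}$ and $K_n$ attain this bound asymptotically as $m,n\to\infty$.

We show that a single semidefinite constraint accounts for this. If the adjacency matrix of a graph with nonnegative edge weights has only one positive eigenvalue, then its weighted crossing number is at least $\frac1{16}e^2-\frac18\sum_v d_v^2$, where $e$ is the total weight and the $d_v$ are the weighted degrees. We deduce that a sequence of graphs, dense or sparse, has crossing number $(1-o(1))e^2/16$ if and only if the maximum degree is $o(e)$ and the largest modularity of a bipartition is $o(1)$. The proof realizes the weights as intersection numbers of curves on an algebraic surface in characteristic two, and uses the Cartier operator.

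\section{Introduction}

Tur\'an's brick factory problem asks for the crossing number of the complete bipartite graph $K_{m,n}$. Zarankiewicz found a drawing with
\[
Z(m,n):=\lfloor\tfrac14(m-1)^2\rfloor\,\lfloor\tfrac14(n-1)^2\rfloor
\]
crossings, and for seventy years it was open whether it is optimal. From 2006 on, the best lower bounds came from semidefinite programming \cite{KMPRS,KPS,BP,flag}. Brosch and Polak \cite{BP} observed that one small block of the program in \cite{KMPRS} gives almost the full bound, and they asked whether this block suffices asymptotically. In September 2026, OpenAI proved by an algebraic method that $\cross(K_{m,n})=Z(m,n)$, and also proved the Harary--Hill formula for $\cross(K_n)$ \cite{OA1,OA2}.

In terms of the number $e$ of edges, both formulas read $(1-o(1))e^2/16$ as $m,n\to\infty$. This is the largest possible value, since Moon's random drawings on the sphere \cite{Moon} show that $\cross(G)\le e^2/16$ for every graph. In this paper, we identify the property of $K_{m,n}$ that forces this many crossings.

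A \emph{weighted graph} is a symmetric nonnegative matrix $W$ with zero diagonal. Its degree vector is $d:=W\one$ and its total weight is $e:=\frac12\one\T W\one$. A drawing of $W$ is a drawing of the complete graph on its vertex set, in which the edges are simple polygonal arcs in general position. The \emph{crossing number} $\cross(W)$ is the infimum of the cost of a drawing, where each crossing of edges $g$ and $h$ costs $W_gW_h$. The \emph{odd crossing number} $\ocr(W)$ is defined in the same way, but now a pair $\{g,h\}$ costs $W_gW_h$ if it crosses an odd number of times, and nothing otherwise. We identify a graph with its adjacency matrix.

\begin{theorem}\label{thm:main}
Let $W$ be a weighted graph with at most one positive eigenvalue. Then
\[
\frac{e^2}{16}-\frac18\sum_v d_v^2\ \le\ \ocr(W)\ \le\ \cross(W)\ \le\ \frac{e^2}{16}.
\]
\end{theorem}

Eigenvalues are counted with multiplicity. The hypothesis is equivalent to
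\begin{equation}\label{eq:psd}
dd\T-2eW\succeq0 .
\end{equation}
Indeed, if $e>0$, then \eqref{eq:psd} says that $W$ is not positive definite on any plane containing $\one$, and it implies that $W$ is negative semidefinite on $d^\perp$. For $K_{m,n}$ with $m$ and $n$ even, the lower bound equals $Z(m,n)-mn/4$. So neither of the constants $\frac1{16}$ and $\frac18$ can be improved. The theorem also applies to all complete multipartite graphs, to all tree metrics, and to the weights $\|p_v-p_w\|^\gamma$ for arbitrary points $p_v$ in a Euclidean space and $0<\gamma\le2$.

An approximate form of \eqref{eq:psd} is both necessary and sufficient. For a set $U$ of vertices of a graph $G$, let $\vol(U)$ be the sum of its degrees and let $e(U,\overline U)$ be the number of edges leaving $U$. Put
\[
\md(G):=\max_U\left(\frac{\vol(U)\vol(\overline U)}{2e^2}-\frac{e(U,\overline U)}{e}\right),
\qquad
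\varepsilon(G):=\md(G)+\frac1{e^2}\sum_v d_v^2 .
\]
The number $\md(G)\ge0$ is the largest \emph{modularity} of a bipartition of $G$ \cite{Newman}.

\begin{theorem}\label{thm:char}
There is an absolute constant $c$ such that every graph $G$ with $e\ge1$ edges satisfies
\[
\frac{\varepsilon(G)}{22}\ \le\ 1-\frac{16\cross(G)}{e^2}\ \le\ c\,\varepsilon(G)^{1/6}.
\]
In particular, a sequence of graphs has crossing number $(1-o(1))e^2/16$ if and only if the maximum degree is $o(e)$ and $\md(G)=o(1)$.
\end{theorem}

For $K_n$ and $K_{m,n}$ themselves, the results of \cite{OA1,OA2} are exact and hence stronger than ours. Their asymptotic form carries over to dense quasirandom graphs by a continuity theorem of Sol\'e-Pi \cite{SP}. Hungerl\"ander \cite{Hung} extended them to bounds for all graphs in terms of the numbers of vertices and edges. These bounds reach $e^2/16$ asymptotically only for graphs that are almost complete or almost complete bipartite. The difficulty in Theorem~\ref{thm:main} lies in matrices with several large negative eigenvalues. The simplest example is $K_{n,n,n}$, for which Gethner et al.\ \cite{Gethner} obtained the asymptotic lower bound $\frac23\cdot\frac{e^2}{16}$.

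We now sketch the proof of Theorem~\ref{thm:main}. By the Hodge index theorem, the intersection matrix of a family of curves on a projective surface has at most one positive eigenvalue. We go in the other direction, and construct a surface $X$ on which the vertices are curves and the edges are their intersection points. A crossing then gives points of $X\times X$. We evaluate a space of functions of dimension about $e^2/16$ at these points, and show that the evaluation map is injective and has a totally isotropic image. This plan is the one used for polynomials in \cite{OA1,OA2}.

The main work is the injectivity. In \cite{OA1,OA2}, a polynomial in the kernel is shown to vanish on pairs of adjacent edges, which forces a factor that can be divided out. On our surfaces, vanishing on these pairs does not force a factor. Instead we encode the drawing as a sum of residues on a threefold in $X\times X$ that contains the diagonal as a divisor. We then remove zeros along this divisor, one order at a time, with the Cartier operator. This step uses differentiation with respect to generic parameters in characteristic two. That idea is due to Papadakis and Petrotou \cite{PP}, and Schaefer and \v{S}tefankovi\v{c} \cite{SS} used it for the edges at a single vertex of a drawing. Their `local detector' theorem is the closest predecessor of our argument.

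\subsection{Outline of the paper}
In Section~\ref{sec:derived} we prove the upper bounds and derive the consequences of Theorem~\ref{thm:main}, including Theorem~\ref{thm:char}. In Section~\ref{sec:surface} we use \eqref{eq:psd} to construct the surface. In Section~\ref{sec:lambda} we turn a drawing into a linear functional $\lambda$. Finally, in Section~\ref{sec:proof} we prove injectivity and count dimensions.

\section{Derived bounds}\label{sec:derived}

We start with a biased version of Moon's drawing. The case $\varphi=0$ gives the upper bound in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:upper}
Let $W$ be a weighted graph with $e>0$. Let $\varphi$ be a vector with entries in $[-1,1]$ such that $d\T\varphi=0$ and $\theta:=\varphi\T W\varphi/(2e)\ge0$. Then $\cross(W)\le(1-\theta/10)\,e^2/16$.
\end{proposition}
\begin{proof}
Let $h$ be the height function on the unit sphere in $\R^3$. Place the vertices independently, where $v$ has density $1+\varphi_vh$ with respect to the uniform measure, and draw the edges as shortest arcs. Almost surely, adjacent edges do not cross. Since $d\T\varphi=0$, the ends $(p,q)$ of a random oriented edge, chosen with probability proportional to its weight, have density $1+\theta h(p)h(q)$. So the expected cost is at most $\frac12e^2P$, where $P$ is the probability that two independent arcs with this density cross.

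Write $P=P_0+2\theta P_1+\theta^2P_2$. An arc with uniform ends crosses a given arc of length $t$ with probability $t/(4\pi)$. Hence
\[
P_0=\int_0^\pi\frac{t}{4\pi}\,\frac{\sin t}{2}\,dt=\frac18,
\qquad
P_1=\int_0^\pi\frac{t}{4\pi}\,\frac{\cos t}{3}\,\frac{\sin t}{2}\,dt=-\frac1{96}.
\]
Of the $16$ ways to replace some of the four ends by their antipodes, exactly two give a crossing. As $|h|$ has mean $\frac12$, we get $|P_2|\le\frac1{128}$. Since $\theta\le1$, it follows that $8P\le1-\frac\theta6+\frac\theta{16}\le1-\frac\theta{10}$.
\end{proof}

Let $W[t]$ be obtained from $W$ by replacing each vertex by $t$ nonadjacent copies, keeping the weights.

\begin{corollary}
We have $\cross(W[t])/t^4\to e^2/16$ as $t\to\infty$ if and only if $W$ has at most one positive eigenvalue.
\end{corollary}
\begin{proof}
The matrices $W[t]$ and $W$ have the same number of positive eigenvalues, so Theorem~\ref{thm:main} gives sufficiency. If $W$ has two positive eigenvalues, there is a vector $\varphi\in d^\perp$ with entries in $[-1,1]$ and $\varphi\T W\varphi>0$. Then Proposition~\ref{prop:upper} applies to every $W[t]$, with the same $\theta>0$.
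\end{proof}

Theorem~\ref{thm:main} also gives a semidefinite programming bound for an arbitrary graph.

\begin{corollary}
Let $G$ be a graph with adjacency matrix $A$, and let $b$ be a probability vector on its vertices. Then $\cross(G)\ge(\frac1{16}-\frac12\|b\|^2)\,\tau^2$, where
\[
\tau:=\max\{t\mid W=W\T,\ 0\le W\le A\text{ entrywise},\ W\one=2tb,\ 2t\,bb\T-W\succeq0\}.
\]
\end{corollary}
\begin{proof}
A feasible $W$ has total weight $t$, satisfies \eqref{eq:psd}, and has $\cross(W)\le\cross(G)$.
\end{proof}

For $K_{m,n}$, with $b$ proportional to the degrees, this program has one block of order $m+n$, and the bound is asymptotically exact as $m,n\to\infty$. It is different from the program in \cite{BP}, about whose limit we make no claim.

To pass to sparse graphs we merge vertices that lie close together in an optimal drawing, in the spirit of \cite{SP}. Parallel edges cause no difficulty. From each parallel class in a drawing, keep one edge at random with probability proportional to its weight, and give it the weight of the whole class. This does not increase the expected cost, for either notion of cost.

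\begin{lemma}\label{lem:merge}
Let $G$ be a graph with $e$ edges, and let $\rho\le e$ be a positive integer which is at least the maximum degree. Then the vertices can be partitioned into at most $4e^2/\rho^2$ parts, each of volume at most $2\rho$, such that the weighted graph $W$ which counts the edges between distinct parts satisfies $\cross(W)\le\cross(G)+6\rho e$.
\end{lemma}
\begin{proof}
Take an optimal drawing of $G$. The distance between two of its faces is the least number of crossings with the drawing of a curve that joins them and avoids the vertices.

A shortest such curve crosses each edge $g$ at most once. Otherwise, take two crossings with $g$ which are consecutive along the curve. Suppose that there are $i$ crossings strictly between them on the curve, and $j$ on $g$. If $j>i$, we improve the drawing by rerouting $g$ along the curve. If $j\le i$, we reroute the curve alongside $g$, replacing $i+2$ crossings by at most $j+1$.

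Choose a maximal set of faces at pairwise distance at least $3\rho$. Call them \emph{centres}, and let $k$ be their number. An edge is \emph{near} a centre if it borders a face at distance less than $\rho$ from it. If $k\ge2$, then by the previous paragraph at least $\rho$ edges are near each centre. If an edge is near two centres, it has at least $\rho$ crossings between the two places concerned. So an edge with $j$ crossings is near at most $1+j/\rho$ centres, and $k\rho\le e+2\cross(G)/\rho$. Hence $k\le2e^2/\rho^2$, which also holds if $k=1$.

Every face has distance less than $3\rho$ from some centre. Draw a breadth-first forest of the dual graph rooted at the centres, and attach each vertex of $G$ as a leaf through an incident face. Drag the vertices along disjoint paths next to this forest, until they lie on small circles around the roots. Each of the $2e$ ends of an edge acquires fewer than $3\rho$ crossings. On each circle, divide the vertices into consecutive groups of volume at most $2\rho$, all but one of which have volume at least $\rho$. Each group can be merged into one vertex without further crossings, and there are at most $k+2e/\rho\le4e^2/\rho^2$ groups. Finally, remove loops, self-crossings and parallel edges.
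\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}, assuming Theorem~\ref{thm:main}]
Write $\varepsilon=\varepsilon(G)$. Let $A_G$ be the adjacency matrix and $B_G:=A_G-dd\T/(2e)$. Then $B_G\one=0$, and $4e\md(G)$ is the maximum of $\sigma\T B_G\sigma$ over all $\pm1$-vectors $\sigma$.

Let $U$ attain $\md(G)$. Proposition~\ref{prop:upper}, with $\varphi=\one_U-\frac{\vol(U)}{2e}\one$ and $\theta=\md(G)/2$, gives $1-16\cross(G)/e^2\ge\md(G)/20$. Moreover, $G$ has $\frac12(e^2+e-\sum_vd_v^2)$ pairs of independent edges, and in the uniform random drawing each pair crosses with probability $\frac18$. As $\sum_vd_v^2\ge2e$, this gives $1-16\cross(G)/e^2\ge\sum_vd_v^2/(2e^2)$. Together these prove the first inequality.

For the second we may assume $\varepsilon\le1$. Put $\beta:=\varepsilon^{1/6}$ and $\rho:=\lceil\beta e\rceil$. The maximum degree is at most $\varepsilon^{1/2}e\le\beta e$, so $\rho\le2\beta e$ and Lemma~\ref{lem:merge} applies. It gives $r\le4\beta^{-2}$ parts and a weighted graph $W$. Let $A$ and $B$ be the $r\times r$ matrices obtained by summing $A_G$ and $B_G$ over the blocks of the partition, and let $\hat d$ be the vector of volumes. Then $B=A-\hat d\hat d\T/(2e)$, and $W$ is the off-diagonal part of $A$.

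Let $\varphi\in\R^r$ be a unit vector. Choose independent signs $\sigma_v$, with mean $\varphi_i$ for $v$ in part $i$. Then
\[
\varphi\T B\varphi\le\mathbb E[\sigma\T B_G\sigma]+\frac1{2e}\sum_vd_v^2\le4\varepsilon e .
\]
So, with $\gamma:=e\sqrt{8\varepsilon}$, the matrix
\[
A':=B-4\varepsilon eI+\frac1{2e}(\hat d+\gamma\one)(\hat d+\gamma\one)\T
\]
has at most one positive eigenvalue, and $A'\ge A$ entrywise. Since its diagonal is nonnegative, its off-diagonal part $W'$ also has at most one positive eigenvalue.

We have $r\gamma=O(\beta e)$, so the entries of $A'-A$ sum to $O(\beta e)$. The trace of $A'$ is at most $\|\hat d+\gamma\one\|^2/(2e)=O(\beta e)$. Hence $W'$ has total weight $e+O(\beta e)$, and all its degrees are $O(\beta e)$. Theorem~\ref{thm:main} now gives
\[
\tfrac1{16}e^2-O(\beta e^2)\le\ocr(W')\le\ocr(W)+O(\beta e^2)\le\cross(G)+O(\beta e^2).\qedhere
\]
\end{proof}

A $k$-regular graph on $n$ vertices with second largest eigenvalue $\lambda_2$ has $\varepsilon(G)\le\max\{\lambda_2,0\}/(2k)+4/n$. This gives the following, with no condition on the negative eigenvalues.

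\begin{corollary}
A sequence of $k$-regular graphs on $n\to\infty$ vertices with $k=k(n)\geq 1$ and $\lambda_2\le o(k)$ has crossing number $(1-o(1))k^2n^2/64$.
\end{corollary}

\section{Exploiting the semidefinite constraint}\label{sec:surface}

We first reduce Theorem~\ref{thm:main} to an asymptotic statement about special weights. The tool is the usual splitting of a vertex, as in Zarankiewicz's drawing.

\begin{lemma}\label{lem:split}
Let $W'$ arise from $W$ by replacing a vertex $v$ by $n$ nonadjacent copies, each carrying $1/n$ of the weight of every edge at $v$. Then $\ocr(W')\le\ocr(W)+d_v^2/8$.
\end{lemma}
\begin{proof}
Take an optimal drawing. After dividing at most one edge into two parallel edges, the cyclic order at $v$ consists of two intervals of weight $d_v/2$. We may assume that they leave a small disc around $v$ through its upper and its lower half. Put the copies of $v$ on the horizontal diameter. Outside the disc, replace each edge at $v$ by $n$ parallel strands. Inside it, join these strands to the copies by $n$ disjoint segments. For each pair of copies and each pair of edges in the same interval there is one new crossing. The new crossings have total weight at most $\binom n2n^{-2}(d_v/2)^2\le d_v^2/8$. Now remove parallel edges as in Section~\ref{sec:derived}.
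\end{proof}

Fix $r\ge2$, positive integers $n_1,\dots,n_r$, and vectors $k_1,\dots,k_r\in\Z^r$ such that $k_i$ is congruent to the $i$-th unit vector modulo $2$. Put
\[
\mu_{ij}:=3\cdot2^{r-1}\|k_i-k_j\|^2,\qquad e:=\sum_{i<j}n_in_j\mu_{ij}.
\]
Let $W_N$ be the weighted graph on the disjoint union $V=V_1\cup\dots\cup V_r$, where $|V_i|=n_iN$, in which each pair in $V_i\times V_j$ has weight $\mu_{ij}$. By an \emph{edge} of $W_N$ we mean a pair of vertices from different classes.

\begin{proposition}\label{prop:core}
$\limsup_{N\to\infty}\ocr(W_N)/N^4\ge e^2/16$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Proposition~\ref{prop:core}]
First let $W_{ij}=n_in_j\mu_{ij}$. Splitting each vertex $i$ into $n_iN$ copies gives $N^{-2}W_N$. So $\ocr(W)+\frac18\sum_id_i^2\ge\ocr(W_N)/N^4$ for all $N$ by Lemma~\ref{lem:split}. Hence the lower bound holds for $W$ and its positive multiples.

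Now let $W\ne0$ satisfy \eqref{eq:psd}. We may assume that all degrees are positive; let $r$ be the number of vertices. By \eqref{eq:psd} there are $p_i\in\R^r$ with $\langle p_i,p_j\rangle=\frac1{2e}-W_{ij}/(d_id_j)$. As $W_{ii}=0$, this gives
\[
W_{ij}=\tfrac12d_id_j\|p_i-p_j\|^2 .
\]
Choose $n_i$ and $k_i$ as above within bounded distance of $td_i$ and $tp_i$, and let $t\to\infty$. This shows that $W$ is a limit of matrices already treated. Finally, $\ocr$ is continuous, since it is a minimum of finitely many quadratic polynomials.
\end{proof}

The rest of the paper proves Proposition~\ref{prop:core}.

\subsection{Preliminaries on residues and the Cartier operator}

We refer to \cite{Hart} for standard algebraic geometry and to \cite[Section~1.3]{BK} for the Cartier operator. Let $Z$ be a smooth projective variety of dimension $m$ over an algebraically closed field of characteristic two. A \emph{form} on $Z$ is a rational differential form of degree $m$. For a divisor $A$, let $L_Z(A)$ and $\Omega_Z(A)$ be the spaces of rational functions and of forms with divisor at least $-A$. These are the spaces of sections of the line bundles $\mathcal O_Z(A)$ and $\omega_Z(A)$. We say that an element \emph{vanishes} at a point if it vanishes there as a section of that bundle.

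\paragraph{Residues.} Let $u_1,\dots,u_m$ be local coordinates at a point $p$, and let $\eta$ be a form whose poles near $p$ lie on $u_1\cdots u_m=0$. It has a Laurent expansion $\eta=\sum_{\mathbf k\in\Z^m}c_{\mathbf k}u^{\mathbf k}\,du$, where $du=du_1\wedge\dots\wedge du_m$. We put $\res_p\eta:=c_{-\one}$. If the poles are simple, this is the iterated Poincar\'e residue along the divisors $u_i=0$. In characteristic two their order does not matter. The residues of a form on a smooth projective curve sum to zero.

\paragraph{The Cartier operator.} The \emph{Cartier operator} $\cC$ is an additive map from forms to forms. In any local coordinates it is given by
\begin{equation}\label{eq:cartier}
\cC\Big(\sum_{\mathbf k}c_{\mathbf k}u^{\mathbf k}\,du\Big)=\sum_{\mathbf k}\sqrt{c_{2\mathbf k+\one}}\;u^{\mathbf k}\,du .
\end{equation}
So $\cC(f^2\eta)=f\,\cC(\eta)$ for every rational function $f$, we have $(\res_p\cC\eta)^2=\res_p\eta$, and $\cC$ maps $\Omega_Z(2A)$ into $\Omega_Z(A)$. It is a surjection of coherent sheaves from the Frobenius direct image of $\omega_Z$ to $\omega_Z$.

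Serre's vanishing theorem states that, for a coherent sheaf $\mathcal F$ and an ample divisor $H$, the sheaf $\mathcal F(aH)$ has no higher cohomology for large $a$. Applied to the kernel of $\cC$, it shows that $\cC\colon\Omega_Z(2aH)\to\Omega_Z(aH)$ is surjective for large $a$.

\subsection{The surface}

Let $\Bbbk$ be an algebraic closure of $\F_2$ and let $Q:=2^r$. Let $E$ and $C$ be the smooth projective curves with affine equations
\[
E:\ y^2+y=x^3,\qquad C:\ z^Q+z=t^3 .
\]
Then $E$ is an elliptic curve with origin $O$ at infinity and with $-(x,y)=(x,y+1)$. The differential $dx$ is translation invariant, and $dy=x^2dx$. The group $\Gamma$ of cube roots of unity acts on $E$ and $C$ by multiplying $x$ and $t$. The quotient maps are $y\colon E\to\mathbb P^1$ and $z\colon C\to\mathbb P^1$. Lattices of maps like those in the next lemma were studied by Elkies \cite{Elkies}.

\begin{lemma}\label{lem:maps}
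There are $\Gamma$-equivariant morphisms $\phi_1,\dots,\phi_r\colon C\to E$ such that $\phi_i-\phi_j$ is separable of degree $\mu_{ij}/3$ for all $i\ne j$.
\end{lemma}
\begin{proof}
Choose $b_1,\dots,b_r\in\Bbbk$ whose cubes are distinct nonzero elements of $\F_Q$, and put $\Tr(u):=u+u^2+u^4+\dots+u^{Q/2}$. On $C$ we have $\Tr(b_l^3z)^2+\Tr(b_l^3z)=b_l^3(z^Q+z)=(b_lt)^3$. So $\psi_l:=(b_lt,\Tr(b_l^3z))$ is an equivariant morphism $C\to E$. It has degree $Q/2$, as $t$ has degree $Q$ and $x$ has degree $2$.

The degree is a quadratic form on the group of morphisms $C\to E$, and it is invariant under automorphisms of $C$. For $b\in\F_Q$, the automorphism $z\mapsto z+b$ multiplies $\psi_l$ by $(-1)^{\Tr(b_l^3b)}$. These characters of $\F_Q$ are distinct, so the $\psi_l$ are pairwise orthogonal. Put $\phi_i:=\sum_l(k_i)_l\psi_l$. Then $\deg(\phi_i-\phi_j)=\frac Q2\|k_i-k_j\|^2$. By the congruences on the $k_i$ we have $(\phi_i-\phi_j)^*dx=(b_i+b_j)\,dt\ne0$, so $\phi_i-\phi_j$ is separable.
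\end{proof}

Let $X:=C\times E$, with the diagonal action of $\Gamma$. Define $\pi_i\colon X\to E$ by $\pi_i(c,P):=P-\phi_i(c)$, and put
\[
x_i:=x\circ\pi_i,\qquad y_i:=y\circ\pi_i,\qquad H_i:=3\pi_i^{-1}(O),\qquad H:=\sum_in_iH_i .
\]
The function $y_i$ is $\Gamma$-invariant and has polar divisor $H_i$. By Lemma~\ref{lem:maps}, for $i\ne j$ the map $(y_i,y_j)\colon X\to\mathbb P^1\times\mathbb P^1$ is finite and separable of degree $3\mu_{ij}$. So $H$ is ample, $H_i\cdot H_j=3\mu_{ij}$, and $H^2=6e$.

We write $(p,q)$ for a point of $X\times X$, and $\bar\eta$ for the image of a function or form $\eta$ under the exchange of $p$ and $q$. Let $Y\subset X\times X$ be the smooth threefold of pairs with the same image in $C$, and let $\Delta\subset Y$ be the diagonal. We write $\bH$ for the ample divisor $H\times X+X\times H$ and for its restriction to $Y$.

The map $(p,q)\mapsto(p,q-p)$ identifies $Y$ with $X\times E$ and $\Delta$ with $X\times\{O\}$. Let $\delta$ be a local parameter at $O$ on the last factor, with $d\delta=dx$ at $O$. Every form $\eta$ on $Y$ has an expansion
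\[
\eta=\sum_j[\eta]_j\wedge\delta^{-j}d\delta ,
\]
where the $[\eta]_j$ are forms on $X$, equal to zero for large $j$. By \eqref{eq:cartier},
\begin{equation}\label{eq:lead}
[\cC\eta]_{j+1}=\cC\big([\eta]_{2j+1}\big).
\end{equation}

Fix an integer $a\ge1$ so large that $\cC\colon\Omega_X(2aH)\to\Omega_X(aH)$ is surjective, and that for all $b\ge a$ and all $i,j$ the sheaves
\begin{equation}\label{eq:vanish}
\omega_{X\times X}(b\bH),\quad\omega_Y(b\bH),\quad\omega_X(bH),\quad\omega_X(bH-H_i),\quad\omega_X(bH-H_i-H_j)
\end{equation}
have no higher cohomology. These properties persist over any algebraically closed extension of $\Bbbk$. The coefficient $[\,\cdot\,]_j$ gives an exact sequence
\[
0\to\omega_Y(a\bH+(j-1)\Delta)\to\omega_Y(a\bH+j\Delta)\to\omega_X(2aH)\to0 .
\]
By induction, $H^1(\omega_Y(a\bH+j\Delta))=0$ for all $j\ge0$. Therefore
\begin{equation}\label{eq:onto}
[\,\cdot\,]_j\colon\Omega_Y(a\bH+j\Delta)\to\Omega_X(2aH)\ \text{ is surjective for all }j\ge1 .
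\end{equation}

\subsection{Vertices as curves}

So far nothing depends on $N$. From now on let $N=2\ell+a$, where $\ell$ is a positive integer. Take independent variables $\alpha_v$ for $v\in V$. Let $\K$ be an algebraic closure of $\Bbbk(\alpha_v:v\in V)$, and let $\K_s\subset\K$ be the separable closure. We work over $\K$.

For $v\in V_i$, let $C_v$ be the zero curve of $s_v:=y_i+\alpha_v$. It is a disjoint union of three sections of $X\to C$, each defined over $\K_s$. Curves from the same class $V_i$ are disjoint. Put
\[
D:=\sum_vC_v,\qquad \bD:=D\times X+X\times D,\qquad s:=\prod_vs_v,\qquad S(p,q):=s(p)s(q).
\]
Then $s$ has divisor $D-NH$ and $S$ has divisor $\bD-N\bH$. We use the same letters for the restrictions of $\bD$ and $S$ to $Y$. For an edge $g=vw$ put $X_g:=C_v\cap C_w$, and call its points \emph{nodes}.

\begin{lemma}\label{lem:nodes}
\begin{enumerate}
\item[(i)] For $v\in V_i$ and $w\in V_j$ with $i\ne j$, the curves $C_v$ and $C_w$ meet transversally in $3\mu_{ij}$ points. These are defined over $\K_s$, and $\Gamma$ permutes them freely. No point lies on three of the curves.
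\item[(ii)] If $g$ and $h$ are independent edges, then no point of $X_g\times X_h$ lies on a proper closed subset of $X\times X$ defined over $\Bbbk$.
\item[(iii)] Distinct nodes have distinct images in $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $X_{vw}$ is the fibre of the finite separable map $(y_i,y_j)$ over the generic point $(\alpha_v,\alpha_w)$. This gives (i) and (ii), because $X$ has dimension two and the $\alpha_v$ are algebraically independent.

For (iii), let $p\in X_{vw}$ have image $c$. The points $P_v:=\pi_i(p)$ and $P_w:=\pi_j(p)$ have $y$-coordinates $\alpha_v$ and $\alpha_w$, and $P_v-P_w=(\phi_j-\phi_i)(c)$. So $\alpha_v$ is algebraic over $\Bbbk(c,\alpha_w)$. If a node $p'\in X_{v'w'}$ also has image $c$, then $\alpha_v$ is algebraic over $\Bbbk(\alpha_w,\alpha_{v'},\alpha_{w'})$, and hence $v\in\{v',w'\}$. The same holds for $w$, so $p'\in X_{vw}$. Then $\pi_i(p')=\gamma P_v$ and $\pi_j(p')=\gamma'P_w$ for some $\gamma,\gamma'\in\Gamma$, and $(1-\gamma)P_v=(1-\gamma')P_w$. As $(P_v,P_w)$ is a generic point of $E\times E$, we get $\gamma=\gamma'=1$, so $p'=p$.
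\end{proof}

For $v\in V_i$ put $\tau_v:=x_i/s_v$, and for $I\subseteq V$ put $\tau_I:=\prod_{v\in I}\tau_v$. The function $\tau_v$ has polar divisor $C_v$, and it generates $\mathcal O_X(C_v)$ at every point of $C_v$. We need the following partial fraction decomposition.

\begin{lemma}\label{lem:fractions}
We have $\Omega_X(D+aH)=\sum_{|I|\le2}\tau_I\,\Omega_X(aH)$. For each node, this space has an element which does not vanish at that node and vanishes at all other nodes.
\end{lemma}
\begin{proof}
By \eqref{eq:vanish} and the Koszul resolutions of $C_v$ and $X_{vw}$, every section of $\omega_X(aH)$ on $C_v$ or on $X_{vw}$ extends to $X$. As sections of $\omega_X(D+aH)$, the elements of $\tau_v\tau_w\Omega_X(aH)$ therefore take arbitrary values on $X_{vw}$, and they vanish at all other nodes. This proves the second statement.

It also shows that, after subtracting such elements, a given $\eta\in\Omega_X(D+aH)$ vanishes at all nodes. Its restriction to $C_v$ is then a section of $\omega_X(C_v+aH)$ on $C_v$. So it agrees there with an element of $\tau_v\Omega_X(aH)$, and that element vanishes on the other curves. After subtracting these elements too, $\eta$ vanishes on $D$ and so lies in $\Omega_X(aH)$.
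\end{proof}

\section{The functional \texorpdfstring{$\lambda$}{lambda}}\label{sec:lambda}

Fix a drawing of $W_N$ which attains $\ocr(W_N)$. Let $T$ be the union of the sets $X_g\times X_h$ over all ordered pairs $(g,h)$ of independent edges which cross an odd number of times. By Lemma~\ref{lem:nodes}(i), the group $\Gamma\times\Gamma$ acts freely on $T$ with at most $2\ocr(W_N)$ orbits.

Choose a generic vertical direction, and order $V$ from left to right. For a vertex $v$ and an edge $h$ with $v\notin h$, let $\Theta^+(v,h)$ and $\Theta^-(v,h)$ be the numbers, modulo $2$, of crossings of $h$ with the upward and the downward ray from $v$. As in the algebraic theory of crossings of van Kampen and Tutte (see \cite{Tutte}), we have the following.
\begin{enumerate}
\item[(T1)] $\Theta^+(v,h)+\Theta^-(v,h)=1$ if and only if $v$ lies between the ends of $h$ in the order on $V$.
\item[(T2)] Independent edges $g$ and $h$ cross $\sum_{v\in g}\Theta^+(v,h)+\sum_{v\in h}\Theta^-(v,g)$ times, modulo $2$.
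\end{enumerate}
Property (T1) is clear. For (T2), close up $g$ with its two upward rays and a segment far above the drawing, and close up $h$ with its two downward rays and a segment far below. Two closed curves cross an even number of times. We use nothing else about the drawing.

Let $h=ww'$ and $v\notin h$, and let $(p,q)\in Y$ with $p\in C_v$ and $q\in X_h$. By Lemma~\ref{lem:nodes}, this point is not on $\Delta$, and $p$ is not a node. The functions $s_v(p),s_w(q),s_{w'}(q)$ are local coordinates on $Y$ at $(p,q)$, and their product defines $\bD$ there. For a form $\eta$ on $Y$ with poles only on $\bD$ and $\Delta$, of any order, let $R_{v,h}(\eta)$ be the sum of its residues at all these points, taken in these coordinates. Define
\[
\lambda(\eta):=\sum_{v,h:\ v\notin h}\Big(\Theta^+(v,h)R_{v,h}(\eta)+\Theta^-(v,h)R_{v,h}(\bar\eta)\Big).
\]
We prove three properties of $\lambda$. The first relates it to the crossings.

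\begin{lemma}\label{lem:cross}
Let $\Xi\in\Omega_{X\times X}(\bD+Y)$ vanish on $C_v\times C_v$ for all $v$, and let $\eta\in\Omega_Y(\bD)$ be its Poincar\'e residue along $Y$. Then $\lambda(\eta)=\sum_{(p,q)\in T}\res_{(p,q)}\Xi$.
\end{lemma}
\begin{proof}
For distinct edges $g$ and $h$, let $\Xi(g,h)$ be the sum of the residues of $\Xi$ on $X_g\times X_h$. These points are not on $Y$, by Lemma~\ref{lem:nodes}(iii). If $g$ and $h$ are adjacent, then $\Xi(g,h)=0$ by assumption.

Let $v\notin h$ and $q\in X_h$. Taking three Poincar\'e residues of $\Xi$ gives a form on the curve $C_v\times\{q\}$. Its poles are simple, and they lie at the nodes on $C_v$ and at the three points where the curve meets $Y$. Apply the residue theorem and sum over $q$. Together with the same argument for the other factor, this gives
\[
R_{v,h}(\eta)=\sum_{g\ni v}\Xi(g,h),\qquad R_{v,g}(\bar\eta)=\sum_{h\ni v}\Xi(g,h).
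\]
Now substitute in the definition of $\lambda$ and use (T2).
\end{proof}

The second property says that $\lambda$ detects the diagonal, whatever the drawing is.

\begin{lemma}\label{lem:diag}
Let $\xi\in\Omega_Y(\bD)$ vanish on $\Delta$ and on $Y\cap(C_v\times C_v)$ for all $v$. Suppose that there is exactly one node at which $[\xi]_{-1}\in\Omega_X(2D)$ does not vanish. Then $\lambda(\xi+\bar\xi)\ne0$.
\end{lemma}
\begin{proof}
For vertices $v<w$, consider the curve $Y\cap(C_v\times C_w)$, which is a disjoint union of nine copies of $C$. Taking two Poincar\'e residues of $\xi$ gives a form on this curve. It can have poles only at points $(p,q)$ where $p$ or $q$ is a node. By Lemma~\ref{lem:nodes}, these points are of four kinds.
\begin{enumerate}
\item $q\in X_h$, where $w\in h$ and $v\notin h$. These residues sum to $R_{v,h}(\xi)$.
\item $p\in X_h$, where $v\in h$ and $w\notin h$. These residues sum to $R_{w,h}(\bar\xi)$.
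\item Exactly one of $p,q$ lies in $X_{vw}$. Here three components of $\bD$ meet transversally. The point lies on $C_v\times C_v$ or on $C_w\times C_w$, so the residue is zero.
\item $p=q\in X_{vw}$. Near this point, $\xi$ is a regular form times $\delta/(s_v(p)s_w(p)s_v(q)s_w(q))$. Since $C_v$ and $C_w$ are transversal, each of $\delta$, $s_w(p)$ and $s_v(q)$ has a simple zero on our curve. So the pole is at most simple, and the residue is nonzero exactly when $[\xi]_{-1}$ does not vanish at $p$.
\end{enumerate}
Add the residue theorems for all pairs $v<w$. For a vertex $v'\notin h$, the term $R_{v',h}(\xi)$ occurs once for each end of $h$ to the right of $v'$, and $R_{v',h}(\bar\xi)$ occurs once for each end to the left. By (T1), the first two kinds therefore contribute $\lambda(\xi+\bar\xi)$. The fourth kind contributes exactly one nonzero term.
\end{proof}

The third property uses that the coefficients $\Theta^\pm$ lie in $\F_2$. The derivation $\partial_v:=\partial/\partial\alpha_v$ extends uniquely to $\K_s$. It acts on the functions and forms on $Y$ that are defined over $\K_s$, where those defined over $\Bbbk$ are treated as constants.

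\begin{lemma}\label{lem:commute}
Let $\eta$ be a form on $Y$ with poles only on $\bD$ and $\Delta$. Then $\lambda(\cC\eta)^2=\lambda(\eta)$. If $\eta$ is defined over $\K_s$, then $\lambda(\partial_v\eta)=\partial_v\lambda(\eta)$ for all $v\in V$.
\end{lemma}
\begin{proof}
As $\lambda$ is a sum of residues, it suffices to treat one residue. The first statement then follows from \eqref{eq:cartier}. For the second, note that the point is defined over $\K_s$. Its coordinates $u_1,u_2,u_3$ satisfy $\partial_vu_i\in\{0,1\}$, and $du$ is defined over $\Bbbk$. So $\partial_v$ acts on a Laurent expansion by differentiating the coefficients and adding some of the derivatives $\partial/\partial u_i$ of the series. Such a derivative has no term with exponent $-1$ in $u_i$.
\end{proof}

\section{Proof of the lower bound}\label{sec:proof}

Let $M$ be the space of $\Gamma$-invariant functions in $L_X((\ell-1)H)$. Then $M\otimes M$ is the space of $(\Gamma\times\Gamma)$-invariant functions in $L_{X\times X}((\ell-1)\bH)$. We will show that such a function is determined by its values on $T$. To suppress adjacent edges, we use the invariant function
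\[
\Pi(p,q):=\prod_{i=1}^r\big(y_i(p)+y_i(q)\big)\in L_{X\times X}(\bH).
\]
It satisfies $\bar\Pi=\Pi$ and vanishes on every $C_v\times C_v$. By Lemma~\ref{lem:nodes}(ii), it has no zero on $T$.

\subsection{Forms with poles on the diagonal}

For $j\ge0$ define
\[
\cA_j:=\Omega_Y(\bD-\ell\bH+j\Delta),\qquad
\cB_j:=\Omega_Y(\bD-2\ell\bH+j\Delta)=S^{-1}\Omega_Y(a\bH+j\Delta).
\]
The map $[\,\cdot\,]_{j+1}$ sends $\cA_{j+1}$ into $\Omega_X(2D-2\ell H)=s^{-1}\Omega_X(D+aH)$, and its kernel is $\cA_j$. Put
\[
\chi_v:=\frac1{s_v(p)}+\frac1{s_v(q)},\qquad\chi_I:=\prod_{v\in I}\chi_v .
\]
Applying $\partial_v$ to $1/S$ once for each $v\in I$ gives $\chi_I/S$. For $v\in V_i$, the relation $dy=x^2dx$ gives $s_v(q)=s_v(p)+x_i(p)^2\delta+O(\delta^2)$ on $Y$. Hence
\begin{equation}\label{eq:chi}
\chi_v=\tau_v^2\,\delta+O(\delta^2).
\end{equation}

\begin{lemma}\label{lem:span}
Let $j\ge0$. The forms $\cC(\chi_I\theta)$, with $|I|\le2$ and $\theta\in\cB_{2j+1+|I|}$, lie in $\cA_{j+1}$. Their images under $[\,\cdot\,]_{j+1}$ span $s^{-1}\Omega_X(D+aH)$. In particular, together with $\cA_j$ these forms span $\cA_{j+1}$.
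\end{lemma}
\begin{proof}
The function $\chi_I$ lies in $L_Y(\bD-|I|\Delta)$. So $\chi_I\theta\in\Omega_Y(2\bD-2\ell\bH+(2j+1)\Delta)$, and its image under $\cC$ lies in $\cA_{j+1}$. We have $[\theta]_{2j+1+|I|}=s^{-2}\eta$, where $\eta\in\Omega_X(2aH)$ can be chosen arbitrarily by \eqref{eq:onto}. By \eqref{eq:lead} and \eqref{eq:chi},
\[
[\cC(\chi_I\theta)]_{j+1}=\cC(s^{-2}\tau_I^2\,\eta)=s^{-1}\tau_I\,\cC(\eta).
\]
By the choice of $a$, the form $\cC(\eta)$ ranges over $\Omega_X(aH)$. Now apply Lemma~\ref{lem:fractions}.
\end{proof}

\subsection{Injectivity}

\begin{proposition}\label{prop:inj}
If $F\in M\otimes M$ vanishes on $T$, then $F=0$.
\end{proposition}
\begin{proof}
Suppose that there is such an $F\ne0$. The points of $T$ are defined over $\K_s$, so we may take $F$ defined over $\K_s$. As $T$ is symmetric, we may also assume $F=\bar F$, replacing $F$ by $F+\bar F$ otherwise.

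The zero divisor of the invariant symmetric function $z(p)+z(q)$ is the sum of the three translates of $Y$ under $\Gamma\times\Gamma$. If $F$ vanishes on $Y$, then by invariance it vanishes on all three, so $F/(z(p)+z(q))\in M\otimes M$. This quotient still vanishes on $T$, by Lemma~\ref{lem:nodes}(ii). After finitely many such divisions, $F$ is not identically zero on $Y$.

So $f:=(\Pi F)|_Y$ is a nonzero symmetric element of $L_Y(\ell\bH)$, defined over $\K_s$. Let $\nu$ be its order along $\Delta$. The factor $\Pi$ gives $\nu\ge r\ge2$. We claim that
\begin{equation}\label{eq:claim}
\lambda(f\eta)=0\qquad\text{for all }\eta\in\cA_j\text{ and }0\le j\le\nu-2 .
\end{equation}

\emph{Step 1: the case $j=0$.} The divisor $\bD-\ell\bH$ is linearly equivalent to $(\ell+a)\bH$. So by \eqref{eq:vanish}, every $\eta\in\cA_0$ is the residue along $Y$ of some $\Xi\in\Omega_{X\times X}(\bD-\ell\bH+Y)$. Apply Lemma~\ref{lem:cross} to $\Pi F\Xi$. As $F$ vanishes on $T$, we get $\lambda(f\eta)=0$.

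\emph{Step 2: from $j$ to $j+1$, where $j\le\nu-3$.} Since $2j+3-\nu\le j$, we have $f\cB_{2j+3}\subseteq\cA_j$. So
\[
\lambda(f^2\theta_0/S)=0\qquad\text{for all }\theta_0\in\Omega_Y(a\bH+(2j+3)\Delta).
\]
This space has a basis defined over $\Bbbk$. Take $\theta_0$ in that basis and $I\subseteq V$ with $|I|\le2$, and apply $\partial_v$ once for each $v\in I$. In characteristic two we have $\partial_v(f^2)=0$. So Lemma~\ref{lem:commute} gives $\lambda(f^2\chi_I\theta_0/S)=0$. By linearity and by Lemma~\ref{lem:commute} again,
\[
\lambda\big(f\,\cC(\chi_I\theta)\big)^2=\lambda(f^2\chi_I\theta)=0\qquad\text{for all }\theta\in\cB_{2j+3}.
\]
By Lemma~\ref{lem:span}, this proves \eqref{eq:claim} for $j+1$.

\emph{Step 3: the contradiction.} Write $f=f_\nu\delta^\nu+O(\delta^{\nu+1})$, so that $0\ne f_\nu\in L_X(2\ell H)$. Each irreducible component $Z$ of $D$ contains $NH\cdot Z>2\ell H\cdot Z$ nodes. If $f_\nu$ vanished at all nodes, it would therefore vanish on $D$, and then $f_\nu/s\in L_X(-aH)=0$. So there is a node $p_0$ at which $f_\nu$ does not vanish.

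By Lemmas~\ref{lem:fractions} and~\ref{lem:span}, there is an $\eta\in\cA_{\nu-1}$ such that $p_0$ is the only node at which $[\eta]_{\nu-1}\in\Omega_X(2D-2\ell H)$ does not vanish. Then $\xi:=f\eta$ lies in $\Omega_Y(\bD)$ and vanishes on $\Delta$. It vanishes on each $Y\cap(C_v\times C_v)$ because of the factor $\Pi$, and $[\xi]_{-1}=f_\nu[\eta]_{\nu-1}$. Lemma~\ref{lem:diag} gives
\[
\lambda\big(f(\eta+\bar\eta)\big)=\lambda(\xi+\bar\xi)\ne0 .
\]
The exchange of $p$ and $q$ fixes $\Delta$ pointwise. So it acts on the restriction to $\Delta$ of the line bundle $\omega_Y(\bD-\ell\bH+(\nu-1)\Delta)$ by a scalar with square $1$, which in characteristic two is $1$. Hence $\eta+\bar\eta\in\cA_{\nu-2}$, contradicting \eqref{eq:claim}.
\end{proof}

\subsection{Counting dimensions}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
The form $\omega:=dy_1\wedge dy_2=x_1^2x_2^2\,dx_1\wedge dx_2$ is nonzero and $\Gamma$-invariant, and it lies in $\Omega_X(2H)$. Put $\Xi_0:=\Pi\,\omega(p)\wedge\omega(q)/S$. Its residue at each point of $T$ is nonzero by Lemma~\ref{lem:nodes}(ii), and it is constant on the orbits of $\Gamma\times\Gamma$. Let $T_0$ contain one point of each orbit, so that $|T_0|\le2\ocr(W_N)$.

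Let $F,F'\in M\otimes M$. Since $2(\ell-1)+3\le N$, the form $FF'\Xi_0$ lies in $\Omega_{X\times X}(\bD)$. It has no pole along $Y$, and it vanishes on every $C_v\times C_v$. By Lemma~\ref{lem:cross}, its residues on $T$ sum to zero. The orbits have odd size, so
\[
\sum_{(p,q)\in T_0}F(p,q)\,F'(p,q)\,\res_{(p,q)}\Xi_0=0 .
\]
Thus the image of $M\otimes M$ in $\K^{T_0}$ is totally isotropic for a nondegenerate bilinear form. By Proposition~\ref{prop:inj}, this image has dimension $(\dim M)^2$. Hence
\[
(\dim M)^2\le\tfrac12|T_0|\le\ocr(W_N).
\]

It remains to compute $\dim M$. The finite map $(y_1,\dots,y_r)\colon X\to(\mathbb P^1)^r$ factors through $X/\Gamma$. So $H$ is the pullback of an ample Cartier divisor on $X/\Gamma$, with self-intersection $H^2/3=2e$. The Hilbert polynomial of that divisor gives
\[
\dim M=e\ell^2+O(\ell)=\tfrac14eN^2+O(N).
\]
Letting $\ell\to\infty$ proves the proposition, and with it Theorems~\ref{thm:main} and~\ref{thm:char}.
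\end{proof}

\end{document}
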